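# Exact Transient Rates for Q-Learning via Optimal-Policy Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching-system analyses bound the error of constant step-size Q-learning by a noise floor plus a transient. The rate of that transient is slightly above the joint spectral radius (JSR) of the modes of all policies, and its prefactor is not explicit. We determine the exact rate for every finite discounted Markov decision process, under both i.i.d. and Markovian observations. It is the largest spectral radius among the modes of the *optimal* policies, and its exponent can exceed the JSR exponent by the factor $1/(1-\gamma)$. The transient in our bounds is an explicit binomial tail, which comes from a sharp inequality for switched products of substochastic matrices. The noise floor is logarithmic in the size of the table. We also show that the same exponent is the threshold for forgetting the initial table, with no noise floor.

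## 1 Introduction

Q-learning [17] estimates the optimal action-value function $Q^*$ of a Markov decision process (MDP) by changing one table entry per observed transition. Its asymptotic convergence is classical [2, 14]. For a constant step-size $\alpha$, finite-time bounds split the error into a transient and a noise floor [4, 12, 13], and the worst-case sample complexity is known up to logarithms [12, 13]. In these bounds the transient exponent per step is at best of order $\alpha d_{\min}/H$. Here $d_{\min}$ is the smallest sampling probability and $H=1/(1-\gamma)$.

The switching linear system (SLS) approach [11] assigns a matrix $M_\pi$ to each policy $\pi$. Lee [8] used an exact SLS representation to obtain a rate that depends on the instance. For i.i.d. observations and every $\beta<1$ larger than the JSR of $\{M_\pi\}$, Theorem 3 of [8] states that

$$
\begin{aligned}
\mathbb E\|Q_k-Q^*\|_\infty\le{}&\big(K_\beta\beta^k+2\alpha\gamma d_{\max}K_\beta^2k\beta^{k-1}\big)\|Q_0-Q^*\|_\infty\\
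&+|\mathcal S||\mathcal A|\sqrt{\frac{\alpha HW_{\max}}{d_{\min}}}\Big(1+\frac{2\gamma Hd_{\max}}{d_{\min}}\Big).
\end{aligned}\tag{1}
$$

The constant $W_{\max}$ bounds the noise, and $K_\beta$ is the supremum of $\beta^{-\ell}\|M_{\pi_\ell}\cdots M_{\pi_1}\|_\infty$ over all products. A later paper [9] bounds the negative part of the error at the rate of an optimal policy. Its bound for the positive part still has the form (1).

The JSR is exact for arbitrary switching, but Q-learning does not switch arbitrarily. Each time an error passes through a suboptimal action, it loses the gap of that action. We use this to prove

$$
\mathbb E\|Q_k-Q^*\|_\infty\le E_0\,\mathbb P\big(\mathrm{Bin}(k,\alpha\lambda_*)<N\big)+B\sqrt{2\alpha\big(H\log|\mathcal A|+\log(2|\mathcal S|)\big)}.\tag{2}
$$

Here $1-\alpha\lambda_*$ is the largest spectral radius of $M_\pi$ over optimal $\pi$, $E_0$ bounds the initial error, $B$ bounds the values, and $N$ is an explicit integer independent of $\alpha$. Optimal actions may be tied. The exponent $\lambda_*$ cannot be increased for any MDP (Theorem 5). We treat i.i.d. observations first (Theorem 3) and then a single trajectory (Theorem 4).

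The proof has two parts. The deterministic part rests on a product inequality (Theorem 1) for families with independent rows. Blondel and Nesterov [1] showed that the JSR of such a family is its largest spectral radius. Bui [3] gave polynomial corrections for nonnegative families, with constants that depend on the family. For one matrix in continuous time, the counterpart of our inequality is the Erlang bound of He, Horváth, Horváth and Telek [5]. Our proof uses concave Lyapunov functions and allows switching.

The stochastic part shows that Q-learning stays within the noise floor of its mean recursion at every time. It is a quantitative, time-uniform version of the ODE method [2].

Some of the underlying ideas appear elsewhere. Monotone comparison is used in [9, 11, 13, 15]. The observation that only optimal policies act near $Q^*$ is used for value iteration in [10], and for asymptotic expansions of Q-learning in [16].

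The subject of this paper is the instance-dependent transient, and we claim no improvement in worst-case sample complexity. Up to logarithms, the floor in (2) has the order found in [12, 13]. The hitting-time bound of [13] also covers slowly mixing chains for which our Markovian bound is weak.

## 2 Preliminaries

### 2.1 Notation

Inequalities and absolute values of vectors are entrywise, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the $\ell_\infty$ norm and its induced matrix norm. The spectral radius of $A$ is $\rho(A)$. A matrix is substochastic if it is nonnegative with row sums at most one. For an integer $N\ge0$, put

$$
\Psi_N(k,\rho):=\mathbb P\big(\mathrm{Bin}(k,1-\rho)<N\big)=\sum_{j<N}\binom kj(1-\rho)^j\rho^{k-j}.
$$

This quantity is nondecreasing in $N$ and in $\rho$. For $N\ge1$, Markov's inequality for $u^{\mathrm{Bin}(k,\alpha\lambda)}$ with $u=(1+\alpha\lambda k)^{-1}$ gives

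$$
\Psi_N(k,1-\alpha\lambda)\le e\,(1+\alpha\lambda k)^{N-1}e^{-\alpha\lambda k}.\tag{3}
$$

### 2.2 Switching families

The JSR of a finite family $\mathcal H$ is $\rho(\mathcal H):=\lim_k\max_{A_i\in\mathcal H}\|A_k\cdots A_1\|^{1/k}$. The family is *row-independent* if replacing a row of one member by the same row of another member always gives a member.

### 2.3 Discounted MDPs and action gaps

Let $\mathcal X=\mathcal S\times\mathcal A$ be finite. The MDP has transition probabilities $P(u\mid x)$, rewards $r(x,u)$ with $|r|\le R_{\max}$, and discount factor $\gamma\in(0,1)$. We write $P_x[f]:=\sum_uP(u\mid x)f(x,u)$ for the average over the next state $u$.

Put $V_Q(s):=\max_aQ(s,a)$ and $F(Q)(x):=P_x[r+\gamma V_Q]$. The fixed point of $F$ is $Q^*$. The gaps are $\Delta(s,a):=V_{Q^*}(s)-Q^*(s,a)$. The smallest positive gap is $\Delta_{\min}$, with $\Delta_{\min}=\infty$ if all gaps vanish. For a deterministic policy $\pi$, let $(\Pi^\pi Q)(s):=Q(s,\pi(s))$.

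### 2.4 Q-learning setting

At time $k$ the algorithm observes $X_k=(s_k,a_k)$ and $s_k'\sim P(\cdot\mid X_k)$. It changes only the entry

$$
Q_{k+1}(X_k)=(1-\alpha)Q_k(X_k)+\alpha\big(r(X_k,s'_k)+\gamma V_{Q_k}(s'_k)\big).
$$

In the i.i.d. model, the pairs $(X_k,s_k')$ are independent over $k$ and $X_k\sim d$. Put $D:=\operatorname{diag}(d)$.

**Assumption 1.** We have $d_{\min}>0$ and $\alpha\in(0,1)$, and $Q_0$ is deterministic. The numbers $B,E_0>0$ satisfy

$$
B\ge\max\{\|Q_0\|,HR_{\max}\},\qquad E_0\ge\|Q_0-Q^*\|.
$$

This assumption is in force throughout. The box $\mathcal B:=[-B,B]^{\mathcal X}$ contains $Q^*$. Every update maps $\mathcal B$ into itself, because $R_{\max}+\gamma B\le B$.

## 3 Exact rate of the mean recursion

The deterministic analysis rests on the following inequality.

**Theorem 1.** Let $\mathcal H$ be a finite row-independent family of substochastic $n\times n$ matrices, each with spectral radius at most $\rho<1$. Then, for all $k\ge0$ and all $A_1,\dots,A_k\in\mathcal H$,

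$$
\|A_k\cdots A_1\|\le\Psi_n(k,\rho).
$$

See Appendix A for the proof. Equality holds for every $k$ when $\mathcal H=\{\rho I+(1-\rho)J\}$, where $J$ is the nilpotent shift.

Define the mean recursion and the modes of [8] by

$$
\bar Q_0=Q_0,\qquad \bar Q_{k+1}=\bar Q_k+\alpha D\big(F(\bar Q_k)-\bar Q_k\big),\qquad M_\pi:=I-\alpha D+\alpha\gamma DP\Pi^\pi.
$$

**Lemma 1.** Let $\lambda_\pi:=1-\rho(I-D+\gamma DP\Pi^\pi)$. Then $\rho(M_\pi)=1-\alpha\lambda_\pi$ and $d_{\min}/H\le\lambda_\pi\le d_{\min}$.

*Proof.* The matrix $A=I-D+\gamma DP\Pi^\pi$ is nonnegative, so $\rho(A)$ is one of its eigenvalues. Since $M_\pi=(1-\alpha)I+\alpha A$, the identity follows. Also, $\rho(A)$ lies between the largest diagonal entry and the largest row sum of $A$. ∎

For $\eta\in(0,\infty]$, let $\Theta_\eta$ be the set of deterministic policies with $\Delta(s,\pi(s))<\eta$ for all $s$. Put

$$
\lambda_\eta:=\min_{\pi\in\Theta_\eta}\lambda_\pi,\qquad N_\eta:=(|\mathcal S|+1)\max\{1,\lceil E_0/\eta\rceil\},\qquad\lambda_*:=\lambda_{\Delta_{\min}}.
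$$

Thus $\lambda_\infty$ is the minimum over all policies, and $\lambda_*$ is the minimum over optimal policies. By Lemma 1, $\lambda_\infty\le\lambda_*\le H\lambda_\infty$.

**Theorem 2.** The following statements hold for all $k\ge0$.

1. For every $\eta\in(0,\infty]$,
$$
\|\bar Q_k-Q^*\|\le E_0\Psi_{N_\eta}(k,1-\alpha\lambda_\eta).
$$
The same bound holds for $\|\psi_k-Q^*\|$ whenever
$$
\psi_0=Q_0,\qquad\psi_{k+1}(x)=(1-c_k(x))\psi_k(x)+c_k(x)F(\psi_k)(x)\tag{4}
$$
with weights $c_k(x)\in[\alpha d(x),1]$.
2. If $Q_0=Q^*+E_0\mathbf 1$, then $\|\bar Q_k-Q^*\|\ge E_0(1-\alpha\lambda_*)^k$.
3. If $Q_0\le Q^*$, then $\|\bar Q_k-Q^*\|\le E_0\Psi_{|\mathcal S|+1}(k,1-\alpha\lambda_\pi)$ for every optimal deterministic policy $\pi$.

See Appendix B for the proof. The theorem also identifies the JSR used in [8] and makes its product bound explicit.

**Corollary 1.** The JSR of $\{M_\pi:\pi\in\Theta_\infty\}$ equals $1-\alpha\lambda_\infty$. Every product of $k$ modes has norm at most $\Psi_{|\mathcal S|+1}(k,1-\alpha\lambda_\infty)$.

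*Proof.* The modes do not depend on the rewards, so take $r=0$ and $Q_0=\mathbf 1$. Then $Q^*=0$ and $\bar Q_k\ge M_{\pi_k}\cdots M_{\pi_1}\mathbf 1$ for every sequence of policies. Part 1 with $\eta=\infty$ gives the product bound. Taking $k$th roots bounds the JSR from above, and powers of one mode bound it from below. ∎

## 4 Finite-time error bound under i.i.d. observation

The next theorem compares Q-learning with its mean recursion from both sides. Put $L:=H\log|\mathcal A|+\log(2|\mathcal S|)$.

**Theorem 3.** In the i.i.d. model, for all $k\ge0$, $x\in\mathcal X$ and $\theta\in\mathbb R$,

$$
\mathbb E\,e^{\theta(Q_k(x)-\bar Q_k(x))}\le|\mathcal A|^{\gamma H}e^{\alpha\theta^2B^2/2},\qquad\mathbb E\|Q_k-\bar Q_k\|\le B\sqrt{2\alpha L}.\tag{5}
$$

Consequently, for every $\eta\in(0,\infty]$,

$$
\mathbb E\|Q_k-Q^*\|\le E_0\Psi_{N_\eta}(k,1-\alpha\lambda_\eta)+B\sqrt{2\alpha L}.\tag{6}
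$$

If $Q_0=Q^*+E_0\mathbf 1$, then also

$$
\mathbb E\|Q_k-Q^*\|\ge E_0(1-\alpha\lambda_*)^k.\tag{7}
$$

See Appendix D for the proof. With $\eta=\infty$, the rate in (6) is the JSR itself, and no gap or unspecified constant appears. With $\eta=\Delta_{\min}$ we obtain (2), whose rate matches (7).

The theorem implies (1) whenever $|\mathcal X|\ge2$. Indeed, the representation in [8] gives $\|\bar Q_k-Q^*\|\le K_\beta\beta^k\|Q_0-Q^*\|$, so (5) removes the term with $K_\beta^2$. For the smallest admissible $B$, the constant of [8] satisfies $W_{\max}\ge B^2$. The floor in (1) is therefore at least $B\sqrt{\alpha H|\mathcal X|^3}$, while ours is at most $B\sqrt{2\alpha H\log(2|\mathcal X|)}$.

## 5 Finite-time error bound under Markovian observation

Now let $s_{k+1}=s_k'$ and $a_{k+1}\sim b(\cdot\mid s_{k+1})$ for a fixed behavior policy $b$. Let $P^b$ be the transition matrix of $X_k$. We use the mixing condition of [8], with $t_{\rm mix}$ rounded up to an integer.

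**Assumption 2.** The distribution $d$ is stationary for $P^b$, and $X_0\sim d$. For all $x\in\mathcal X$ and $\ell\ge0$,

$$
\|(P^b)^\ell(x,\cdot)-d\|_{\rm TV}\le2^{-\lfloor\ell/t_{\rm mix}\rfloor}.
$$

Put $\tau:=t_{\rm mix}\lceil\log_2(2/d_{\min})\rceil$ and $L':=H\log(4|\mathcal A|)+\log(2|\mathcal X|)$.

**Theorem 4.** Under Assumption 2, for all $k\ge0$,

$$
\mathbb E\|Q_k-\bar Q_k\|\le6B\sqrt{\alpha t_{\rm mix}L'}+50B\alpha\tau L'.\tag{8}
$$

Hence (6) holds with its floor replaced by the right side of (8). Moreover, for all $\eta\in(0,\infty]$ and $\varepsilon\in(0,1/4]$,

$$
\mathbb E\|Q_k-Q^*\|\le E_0\Psi_{N_\eta}\big(k,1-(1-\varepsilon)\alpha\lambda_\eta\big)+B\sqrt{2\alpha L'}+\frac{14B\alpha\tau L'}{\varepsilon}.\tag{9}
$$

See Appendix E for the proof. The leading floor in [8, Theorem 4] is linear in $t_{\rm mix}$ and polynomial in $|\mathcal X|$ and $1/d_{\min}$. Bound (8) gives the exact rate with a leading floor proportional to $\sqrt{t_{\rm mix}}$. Bound (9) removes mixing from the $\sqrt\alpha$ term at the cost of a factor $1-\varepsilon$ in the exponent.

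## 6 Optimality of the rate and removal of the noise floor

At a single step-size, a bound with a floor does not determine a rate, because a large prefactor can compensate for a wrong exponent. We therefore ask for constants that are uniform in small $\alpha$.

Let $\Phi_k$ be the random map $Q_0\mapsto Q_k$ defined by the first $k$ observations. Let $\Lambda_k$ be its Lipschitz constant on $\mathcal B$.

**Theorem 5.** Fix an MDP, either observation model, and $B>HR_{\max}$.

1. If $0<\lambda<\lambda_*$, there are $C,\alpha_0>0$ such that, for all $\alpha\le\alpha_0$, $k\ge0$ and $Q_0\in\mathcal B$,
$$
\mathbb E\Lambda_k\le Ce^{-\lambda\alpha k},\qquad\mathbb E\|Q_k-Q^*\|\le Ce^{-\lambda\alpha k}\|Q_0-Q^*\|+C\sqrt\alpha.\tag{10}
$$
2. If $\lambda>\lambda_*$, there are no such constants for either inequality. This remains true if $C\sqrt\alpha$ is replaced by any function of $\alpha$ that tends to zero as $\alpha\downarrow0$.

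See Appendix F for the proof. The constants $C$ and $\alpha_0$ depend on the instance, on $B$ and on $\lambda$.

The first bound in (10) has no floor. Coupling with a stationary run in $\mathcal B$ shows that the law of $Q_k$ is within $2BCe^{-\lambda\alpha k}$ of stationarity in the Wasserstein-1 distance. Zhang and Xie [18] proved geometric Wasserstein convergence with an exponent derived from the row-sum contraction.

## 7 Illustrative examples

**The exponent can improve by the factor $H$.** Take one state and two actions with rewards $1$ and $0$, sampled with $d_2=(1-\gamma)d_1$. Both modes are triangular, and their diagonals give

$$
\lambda_*=d_{\min},\qquad\lambda_\infty=d_{\min}/H.
$$

The JSR here equals the row-sum bound, while the true exponent is $H$ times larger. By Lemma 1, no larger ratio is possible.

**The factor $E_0/\Delta_{\min}$ in $N$ is needed.** In the same example $\Delta_{\min}=1$. Start from $Q^*+E_0\mathbf 1$ with $E_0=H$. The mean error $z_k$ of the second action is at most $H$, and it satisfies

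$$
z_{k+1}\ge z_k-\alpha d_2\big((1-\gamma)z_k+\gamma\big)\ge z_k-2\alpha\lambda_*.
$$

Thus $z_k\ge E_0/2$ while $\alpha\lambda_*k\le E_0/4$. As $\gamma\uparrow1$, a bound $E_0\Psi_N(k,1-\alpha\lambda_*)$ therefore requires $N$ of order at least $E_0/\Delta_{\min}$.

**The factor $|\mathcal S|+1$ is sharp.** Let $\mathcal S=\{1,\dots,n\}$ and $\mathcal A=\{1,2\}$. The pair $(1,2)$ leads to state $n$ with reward $-1$. Every other pair $(s,a)$ leads to $\max\{s-1,1\}$ with reward $0$. Let $d(1,1)=Hc$ and $d(x)=c$ otherwise, where $c$ normalizes $d$. Then $\Delta_{\min}=1$ and $\lambda_*=c$.

Start from $Q^*+\mathbf 1$. The path $(1,2),(n,1),\dots,(1,1)$ gives

$$
\|\bar Q_k-Q^*\|\ge\sum_{j=0}^n\binom kj(\gamma\alpha c)^j(1-\alpha c)^{k-j}\ge\gamma^n\Psi_{n+1}(k,1-\alpha\lambda_*).
$$

So the bound of Theorem 2 is attained at every $k$ up to the factor $\gamma^n$, which tends to one as $\gamma\uparrow1$.

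**The example of [8].** There $\gamma=0.9$, transitions are uniform on two states, and the pairs at these states have probabilities $0.1$ and $0.4$. Every policy has

$$
\lambda_\pi=\tfrac12\big(0.275-\sqrt{0.059625}\big)\approx0.015409.
$$

For $\alpha=0.3,0.6,0.9$, Corollary 1 gives the JSR values $0.995377$, $0.990755$ and $0.986132$. These numbers appear in [8] as lower estimates from products of length at most eight. They are exact to the digits shown.

## 8 Conclusion

For every finite discounted MDP, the transient exponent of constant step-size Q-learning is $\lambda_*$, the exponent of the slowest optimal policy. Suboptimal policies can delay the decay but do not change its rate. In the i.i.d. model, the expected error equals the error of the mean recursion up to $B\sqrt{2\alpha L}$. We have not determined the Lyapunov exponent of the random maps $\Phi_k$ at a fixed step-size, which need not equal $\log(1-\alpha\lambda_*)$.

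# Appendix

## A Proof of Theorem 1

Fix $\beta\in(\rho,1)$.

*Step 1: a common positive vector.* This step is the usual policy-improvement argument. For $A\in\mathcal H$, let $v_A:=(I-A/\beta)^{-1}\mathbf 1\ge\mathbf 1$. Choose $A$ to maximize $\mathbf 1^\top v_A$, and put $v=v_A$.

Suppose $(A'v)_i>(Av)_i$ for some $A'\in\mathcal H$. Let $A''\in\mathcal H$ be $A$ with row $i$ taken from $A'$. Then

$$
v_{A''}-v=\beta^{-1}(I-A''/\beta)^{-1}(A''-A)v
$$

is nonnegative and nonzero, which contradicts the choice of $A$. Hence $A'v\le Av=\beta(v-\mathbf 1)\le\beta v$ for all $A'\in\mathcal H$.

*Step 2: concave Lyapunov functions.* Let $t_1<\dots<t_m$ be the distinct entries of $v$, so that $m\le n$, and put $t_0=0$. Define $f_k$ on $[0,t_m]$ by linear interpolation of the values

$$
f_0(t_j)=\mathbf 1_{\{j\ge1\}},\qquad f_{k+1}(t_j)=f_k(\beta t_j),\qquad0\le j\le m.
$$

Linear interpolation preserves concavity and monotonicity. By induction, each $f_k$ is concave and nondecreasing, with $f_k(0)=0$.

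Apply Jensen's inequality to row $i$ of any $A\in\mathcal H$, placing its missing mass at $0$:

$$
\sum_lA_{il}f_k(v_l)\le f_k\big((Av)_i\big)\le f_k(\beta v_i)=f_{k+1}(v_i).
$$

Since $f_0(v_i)=1$, it follows that $(A_k\cdots A_1\mathbf 1)_i\le f_k(v_i)$.

*Step 3: the binomial recursion.* The function $f_k$ is nondecreasing, and it is affine on $[t_{j-1},t_j]$. Therefore

$$
f_{k+1}(t_j)\le f_k\big(\beta t_j+(1-\beta)t_{j-1}\big)=\beta f_k(t_j)+(1-\beta)f_k(t_{j-1}).
$$

The array $\Psi_j(k,\beta)$ satisfies this recursion with equality, and it agrees with $f_k(t_j)$ when $k=0$ or $j=0$. Thus $f_k(t_j)\le\Psi_j(k,\beta)\le\Psi_n(k,\beta)$. Let $\beta\downarrow\rho$. ∎

## B Proof of Theorem 2

Put $G(z):=F(Q^*+z)-Q^*$, so that

$$
G(z)(x)=\gamma\sum_uP(u\mid x)\max_a\{z(u,a)-\Delta(u,a)\}.
$$

The map $G$ is monotone and entrywise convex, and $G(0)=0$. Hence $-G(z)\le G(-z)$ and $|G(z)|\le G(|z|)$. Define

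$$
z_0=E_0\mathbf 1,\qquad z_{k+1}=(I-\alpha D)z_k+\alpha DG(z_k).
$$

*Step 1: reduction to $z_k$.* We have $G(z_0)=\gamma z_0$, so $z_1\le z_0$. By monotonicity, $z_{k+1}\le z_k$ for all $k$. Equivalently, $G(z_k)\le z_k$.

Let $\psi_k$ satisfy (4) with $c_k\in[\alpha d,1]$. If $|\psi_k-Q^*|\le z_k$, then, entrywise,

$$
|\psi_{k+1}-Q^*|\le z_k+c_k\big(G(z_k)-z_k\big)\le z_{k+1}.
$$

For part 1 it is therefore enough to bound $z_k$.

*Step 2: a system that counts large gaps.* Let $m=\max\{1,\lceil E_0/\eta\rceil\}$ and $h=E_0/m\le\eta$. Give $x=(s,a)$ the label $\iota(x)=s$ if $\Delta(x)<\eta$, and the label $\iota(x)=\circ$ otherwise. The set $\mathcal I$ of labels in use contains $\mathcal S$ and has at most $|\mathcal S|+1$ elements.

On $\mathcal I\times\{1,\dots,m\}$, define $y_0=\mathbf 1$ and

$$
y_{k+1}(j,i)=\max_{x:\,\iota(x)=j}\Big\{(1-\alpha d(x))\,y_k(j,i)+\alpha\gamma d(x)\sum_uP(u\mid x)\max\{y_k(u,i),\,y_k(\circ,i-1)\}\Big\}.\tag{11}
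$$

Here $y_k(\circ,i):=0$ if $i=0$ or $\circ\notin\mathcal I$. By induction, $0\le y_k\le\mathbf 1$. We claim that

$$
z_k(x)\le h\sum_{i=1}^my_k(\iota(x),i).\tag{12}
$$

Equality holds at $k=0$. Assume (12) at time $k$. If $\Delta(u,a)<\eta$, then $z_k(u,a)-\Delta(u,a)\le h\sum_iy_k(u,i)$. Otherwise $\Delta(u,a)\ge h\ge hy_k(\circ,m)$, and so

$$
z_k(u,a)-\Delta(u,a)\le h\sum_{i=1}^my_k(\circ,i-1).
$$

In both cases the left side is at most $h\sum_i\max\{y_k(u,i),y_k(\circ,i-1)\}$. Substituting this into the recursion for $z_{k+1}(x)$ and using (11) proves (12) at time $k+1$.

*Step 3: application of Theorem 1.* For each index $(j,i)$, choose a pair $x$ with label $j$, and for each $u$ choose one argument of the inner maximum in (11). These choices define a finite row-independent family of substochastic matrices of dimension at most $N_\eta$. The maximizing choices give $y_k=A_k\cdots A_1\mathbf 1$ with all $A_l$ in this family.

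Each member is block triangular in the order

$$
(\circ,m),\quad\mathcal S\times\{m\},\quad(\circ,m-1),\quad\mathcal S\times\{m-1\},\quad\dots
$$

The diagonal block at $(\circ,i)$ is a scalar $1-\alpha d(x)$, which is at most $1-\alpha\lambda_\eta$ by Lemma 1. In the block $\mathcal S\times\{i\}$, the chosen pairs form a policy $\pi\in\Theta_\eta$. That block is entrywise at most the principal submatrix of $M_\pi$ on the pairs $(s,\pi(s))$. Its spectral radius is thus at most $\rho(M_\pi)\le1-\alpha\lambda_\eta$.

Theorem 1 now gives $\|y_k\|\le\Psi_{N_\eta}(k,1-\alpha\lambda_\eta)$, and (12) proves part 1.

*Step 4: parts 2 and 3.* For optimal $\pi$ and every $z$, selecting $a=\pi(u)$ in $G$ gives

$$
(I-\alpha D)z+\alpha DG(z)\ge M_\pi z.\tag{13}
$$

This is the lower comparison of [9, 11]. It yields $\bar Q_k-Q^*\ge M_\pi^k(Q_0-Q^*)$. Since $\|M_\pi^k\mathbf 1\|=\|M_\pi^k\|\ge\rho(M_\pi)^k$, part 2 follows.

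If $Q_0\le Q^*$, then monotonicity and (13) give $-E_0M_\pi^k\mathbf 1\le\bar Q_k-Q^*\le0$. For each $x$, the rows of $M_\pi$ indexed by $\{x\}\cup\{(s,\pi(s)):s\in\mathcal S\}$ are supported on that same set. Applying Theorem 1 to this principal submatrix proves part 3. ∎

## C Exponential-moment lemmas

Fix $\theta\ne0$ and deterministic weights $\tilde d_k(x)\in[0,1]$. Define deterministic tables by $\phi_0=Q_0$ and

$$
\begin{aligned}
w_k(x,u)&:=\exp\big(\alpha\theta\,[r(x,u)+\gamma V_{\phi_k}(u)-\phi_k(x)]\big),\\
e^{\theta\phi_{k+1}(x)}&:=e^{\theta\phi_k(x)}\big(1+\tilde d_k(x)P_x[w_k-1]\big).
\end{aligned}\tag{14}
$$

This is an exponential-utility recursion of the kind used in risk-sensitive control [7]. The value $\phi_{k+1}(x)$ is an exponential mean of $\phi_k(x)$ and the numbers $(1-\alpha)\phi_k(x)+\alpha(r(x,u)+\gamma V_{\phi_k}(u))$, so it lies in their convex hull. By induction,

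$$
\phi_k\in\mathcal B,\qquad\|\phi_{k+1}-\phi_k\|\le2\alpha B.\tag{15}
$$

**Lemma 2.** Fix $x$ and $u$. Let $Q$ be a bounded random table with

$$
\mathbb Ee^{\theta Q(x)}\le C_1e^{\theta\phi_k(x)},\qquad\mathbb Ee^{\theta Q(u,a)}\le C_2e^{\theta\phi_k(u,a)}\quad\text{for all }a.
$$

If $(C_2|\mathcal A|)^\gamma\le C_1$, then

$$
\mathbb E\exp\big(\theta[(1-\alpha)Q(x)+\alpha r(x,u)+\alpha\gamma V_Q(u)]\big)\le C_1e^{\theta\phi_k(x)}w_k(x,u).
$$

*Proof.* We have $\mathbb Ee^{\theta V_Q(u)}\le C_2|\mathcal A|e^{\theta V_{\phi_k}(u)}$. For $\theta>0$, this follows by bounding the maximum of the exponentials by their sum. For $\theta<0$, use $V_Q(u)\ge Q(u,a)$ with $a$ maximizing $\phi_k(u,\cdot)$.

Hölder's inequality with weights $1-\alpha$, $\alpha\gamma$ and $\alpha(1-\gamma)$ bounds the left side of the claim by

$$
e^{\alpha\theta r(x,u)}\big(\mathbb Ee^{\theta Q(x)}\big)^{1-\alpha}\big(\mathbb Ee^{\theta V_Q(u)}\big)^{\alpha\gamma}\le C_1^{1-\alpha}(C_2|\mathcal A|)^{\alpha\gamma}e^{\theta\phi_k(x)}w_k(x,u).
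$$

The last constant is at most $C_1$. ∎

**Lemma 3.** Let $\sigma\ne0$, $\zeta\ge0$ and $c_k(x)\in[0,1]$. Suppose that, for all $k$ and $x$,

$$
e^{\sigma\phi_{k+1}(x)}\le(1-c_k(x))e^{\sigma\phi_k(x)}+c_k(x)\,e^\zeta P_x\big[e^{\sigma(r+\gamma V_{\phi_k})}\big].\tag{16}
$$

Let $\psi_k$ solve (4) with these weights. Then $\sigma(\phi_k(x)-\psi_k(x))\le H\zeta+\sigma^2B^2/2$.

*Proof.* Let $\ell$ be the affine function that agrees with $e^{\sigma z}$ at $z=\pm B$. For $|z|\le B$,

$$
e^{\sigma z}\le\ell(z)\le e^{\sigma z+\sigma^2B^2/2}.\tag{17}
$$

The first inequality is convexity. The second is Hoeffding's lemma [6] for a variable with values $\pm B$ and mean $z$.

Note that $\psi_k\in\mathcal B$. We show by induction that $e^{\sigma\phi_k(x)}\le e^{H\zeta}\ell(\psi_k(x))$ for all $x$. The case $k=0$ follows from (17).

Assume the claim at time $k$. The functions $\ell$ and $e^{\sigma z}$ are monotone in the same direction, so $e^{\sigma V_{\phi_k}(u)}\le e^{H\zeta}\ell(V_{\psi_k}(u))$. Using $|Hr|\le B$, the identity $1+\gamma H=H$, and the weighted arithmetic–geometric mean inequality, we get

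$$
e^\zeta e^{\sigma(r+\gamma V_{\phi_k})}\le e^{H\zeta}\,\ell(Hr)^{1-\gamma}\,\ell(V_{\psi_k})^\gamma\le e^{H\zeta}\,\ell(r+\gamma V_{\psi_k}).
$$

Because $\ell$ is affine, substitution in (16) gives the claim at time $k+1$. The second inequality in (17) completes the proof. ∎

**Lemma 4.** Let $\psi_k$ solve (4) with $c_k=\alpha\tilde d_k$. Then $\theta(\phi_k(x)-\psi_k(x))\le\alpha\theta^2B^2/2$.

*Proof.* Raise the second line of (14) to the power $\alpha$, and use $(1+y)^\alpha\le1+\alpha y$ for $y\ge-1$. This gives (16) with $\sigma=\alpha\theta$ and $\zeta=0$. Apply Lemma 3 and divide by $\alpha$. ∎

**Lemma 5.** Let $C\ge1$, $v>0$ and $\theta_0\in(0,\infty]$. Suppose a random table $Y$ satisfies $\mathbb Ee^{\theta Y(x)}\le Ce^{a|\theta|+v\theta^2}$ for all $x$ and all $|\theta|\le\theta_0$. Then, with $l=\log(2C|\mathcal X|)$,

$$
\mathbb E\|Y\|\le a+2\sqrt{vl}+l/\theta_0.
$$

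*Proof.* Sum over coordinates and signs, and apply Jensen's inequality. This gives $\mathbb E\|Y\|\le a+l/\theta+v\theta$ for $0<\theta\le\theta_0$. Take $1/\theta=\sqrt{v/l}+1/\theta_0$. ∎

## D Proof of Theorem 3

The first inequality in (5) is trivial for $\theta=0$. For $\theta\ne0$, take $\tilde d_k=d$ in (14) and put $C=|\mathcal A|^{\gamma H}$, so that $(C|\mathcal A|)^\gamma=C$.

We claim that $\mathbb Ee^{\theta Q_k(x)}\le Ce^{\theta\phi_k(x)}$ for all $x$. This holds at $k=0$. The observation at time $k$ is independent of $Q_k$. Hence the claim at time $k$ and Lemma 2 give

$$
\mathbb Ee^{\theta Q_{k+1}(x)}\le Ce^{\theta\phi_k(x)}\big(1-d(x)+d(x)P_x[w_k]\big)=Ce^{\theta\phi_{k+1}(x)}.
$$

Lemma 4 applies with $\psi_k=\bar Q_k$ and proves the first inequality in (5). Since $\log(2C|\mathcal X|)=L$, Lemma 5 proves the second. Theorem 2 then gives (6).

For optimal $\pi$, inequality (13) gives $\mathbb E[Q_{k+1}-Q^*\mid Q_k]\ge M_\pi(Q_k-Q^*)$. If $Q_0=Q^*+E_0\mathbf 1$, it follows that $\mathbb E[Q_k-Q^*]\ge E_0M_\pi^k\mathbf 1$. Taking norms and choosing $\pi$ with $\lambda_\pi=\lambda_*$ proves (7). ∎

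## E Proof of Theorem 4

Write $t=t_{\rm mix}$. Let $K(s,u)=\sum_ab(a\mid s)P(u\mid s,a)$ be the state kernel, and let $p$ be the state marginal of $d$. By stationarity, $pK=p$ and $d(s,a)=p(s)b(a\mid s)$. Fix $\theta\ne0$ such that

$$
h:=2\alpha|\theta|B\le\frac1{25\tau}.\tag{18}
$$

*Step 1: mixing estimates.* Assumption 2 gives $|K^\ell(u,s)-p(s)|\le2^{-\lfloor\ell/t\rfloor}$. For a fixed $x=(s_x,a_x)$, put $\Gamma_\ell(u,s):=d(x)\big(K^\ell(u,s)/p(s)-1\big)$. Then

$$
|\Gamma_\ell(u,s_x)|\le2^{-\lfloor\ell/t\rfloor},\qquad\sum_uP(u\mid x)|\Gamma_\ell(u,s)|\le2\cdot2^{-\lfloor\ell/\tau\rfloor}.\tag{19}
$$

The first bound follows from $d(x)\le p(s_x)$. For $\ell<\tau$, the second follows from $d(x)P(u\mid x)\le p(u)$ and $pK^\ell=p$. For $\ell\ge\tau$, put $c=\tau/t$ and $j=\lfloor\ell/\tau\rfloor\ge1$. Then

$$
|\Gamma_\ell(u,s)|\le2^{-jc}/d_{\min}\le2^{c-1-jc}\le2^{-j}.
$$

For $n\in\{t,\tau\}$ we have $e^{hn}\le g:=e^{1/25}$. Grouping terms into blocks of length $n$ gives

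$$
\begin{aligned}
\sum_{\ell\ge0}e^{h(\ell+1)}2^{-\lfloor\ell/n\rfloor}&\le\frac{gn}{1-g/2}\le2.2\,n,\\
\sum_{\ell\ge0}(\ell+1)e^{h(\ell+1)}2^{-\lfloor\ell/n\rfloor}&\le\frac{gn^2}{(1-g/2)^2}\le4.6\,n^2.
\end{aligned}\tag{20}
$$

*Step 2: tilted sampling weights.* For each $x$, define positive measures on $\mathcal S$ by $\nu_0^x=e^{\theta Q_0(x)}p$ and

$$
\nu^x_{k+1}(u)=(\nu_k^xK)(u)+\nu_k^x(s_x)\,b(a_x\mid s_x)P(u\mid x)\big(w_k(x,u)-1\big).\tag{21}
$$

Here $w_k$ is given by the first line of (14), with $\phi_k$ defined by $e^{\theta\phi_k(x)}=\nu_k^x(\mathcal S)$. Put

$$
q_k^x(s):=\frac{\nu_k^x(s)}{p(s)\nu_k^x(\mathcal S)},\qquad\tilde d_k(x):=d(x)q_k^x(s_x)\in[0,1].
$$

Summing (21) over $u$ shows that $\phi_k$ satisfies (14) with these weights. Thus (15) applies. For $j\le k$, it gives

$$
e^{-h}\le w_k\le e^h,\qquad|w_k-1|\le1.03h,\qquad|w_k-w_j|\le2.1\,\alpha h(k-j),\tag{22}
$$

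and also $e^{\theta(\phi_j(x)-\phi_k(x))}\le e^{h(k-j)}$.

Unroll (21), divide by $p(s)$, and subtract the total mass. After normalization we obtain

$$
q_k^x(s)-1=\sum_{j<k}e^{\theta(\phi_j(x)-\phi_k(x))}\,q_j^x(s_x)\sum_uP(u\mid x)\big(w_j(x,u)-1\big)\Gamma_{k-1-j}(u,s).\tag{23}
$$

Suppose $q_j^x\le3/2$ for all $j<k$. By (19), (20) and (22), the right side of (23) has absolute value at most $\frac32\cdot1.03h\cdot2\cdot2.2\tau$. Induction therefore gives, for all $k$, $x$ and $s$,

$$
|q_k^x(s)-1|\le7h\tau\le\tfrac12.\tag{24}
$$

*Step 3: the moment comparison.* Put $C=(3|\mathcal A|)^H$. We claim that

$$
\mathbb E\big[e^{\theta Q_k(x)}\mathbf 1_{\{s_k=s\}}\big]\le C\nu_k^x(s)\quad\text{for all }x,s.\tag{25}
$$

This holds at $k=0$. Assume it at time $k$. Equivalently, $\mathbb E[e^{\theta Q_k(x)}\mid s_k=s]\le Cq_k^x(s)e^{\theta\phi_k(x)}$ for all $x,s$.

Given $s_k$, the pair $(a_k,s_{k+1})$ is independent of $Q_k$. We split $\mathbb E[e^{\theta Q_{k+1}(x)}\mathbf 1_{\{s_{k+1}=u\}}]$ according to the value $(s,a)$ of $X_k$. A value $(s,a)\ne x$ contributes at most $C\nu_k^x(s)b(a\mid s)P(u\mid s,a)$.

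For $(s,a)=x$, apply Lemma 2 conditionally on $s_k=s_x$, with $C_1=Cq_k^x(s_x)$ and $C_2=3C/2$. Its hypotheses hold by (24), since

$$
(C_2|\mathcal A|)^\gamma\le\tfrac32|\mathcal A|C^\gamma=C/2\le C_1.
$$

This value contributes at most $C\nu_k^x(s_x)b(a_x\mid s_x)P(u\mid x)w_k(x,u)$. By (21), these bounds sum to $C\nu_{k+1}^x(u)$, which proves (25). Summing over $s$ yields

$$
\mathbb Ee^{\theta Q_k(x)}\le(3|\mathcal A|)^He^{\theta\phi_k(x)}.\tag{26}
$$

*Step 4: proof of (9).* Let $0<|\theta|\le\theta_0:=\varepsilon/(14\alpha\tau B)$. Then (18) holds, and (24) gives $\tilde d_k\ge(1-\varepsilon)d$.

Apply part 1 of Theorem 2, at step-size $(1-\varepsilon)\alpha$, to the sequence $\psi_k$ of Lemma 4. It gives

$$
\|\psi_k-Q^*\|\le a:=E_0\Psi_{N_\eta}\big(k,1-(1-\varepsilon)\alpha\lambda_\eta\big),
$$

and $a$ does not depend on $\theta$. By Lemma 4 and (26),

$$
\mathbb Ee^{\theta(Q_k(x)-Q^*(x))}\le(3|\mathcal A|)^He^{a|\theta|+\alpha\theta^2B^2/2}.
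$$

Lemma 5 now gives (9).

*Step 5: proof of (8).* By Lemma 5 with $\theta_0=1/(50\alpha\tau B)$, it suffices to show that (18) implies

$$
\mathbb Ee^{\theta(Q_k(x)-\bar Q_k(x))}\le(4|\mathcal A|)^He^{9\alpha t\theta^2B^2}.\tag{27}
$$

Put $m=18t$. If $\alpha m>1$, then $2B|\theta|<18/25<\log4$, and (27) holds because both tables lie in $\mathcal B$. Assume therefore that $\alpha m\le1$.

Take $s=s_x$ in (23). Use the first bound in (19), together with $|w_j-1|\le|w_k-1|+2.1\alpha h(k-j)$. By (20) and (24),

$$
|q_k^x(s_x)-1|\le4t\,P_x\big[|w_k-1|\big]+15\alpha ht^2.
$$

Multiply this by $P_x[|w_k-1|]\le1.03h$. The Cauchy–Schwarz inequality and $ht\le1/25$ give

$$
q_k^x(s_x)P_x[w_k-1]\le P_x\big[(w_k-1)+4t(w_k-1)^2\big]+\alpha/25.\tag{28}
$$

We have $e^{-mh}\ge e^{-18/25}>0.48$ and $(m-1)/2\ge8.5t$. For $w\ge e^{-h}$, Taylor's theorem therefore gives

$$
\frac{w^m-1}m\ge(w-1)+\frac{m-1}2e^{-mh}(w-1)^2\ge(w-1)+4t(w-1)^2.
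$$

Combining this with (28) and $P_x[w_k^m]\ge0.48$, we obtain

$$
m\,q_k^x(s_x)P_x[w_k-1]\le P_x[w_k^m]-1+\frac{\alpha m}{25}\le e^{\alpha m/10}P_x[w_k^m]-1.
$$

Now raise the second line of (14) to the power $\alpha m\le1$, and use $(1+y)^{\alpha m}\le1+\alpha my$. The last display yields (16) with

$$
\sigma=\alpha m\theta,\qquad c_k=\alpha d,\qquad\zeta=\alpha m/10.
$$

For these weights $\psi_k=\bar Q_k$. Lemma 3, divided by $\alpha m$, gives

$$
\theta\big(\phi_k(x)-\bar Q_k(x)\big)\le H/10+9\alpha t\theta^2B^2.
$$

Since $3e^{1/10}<4$, this and (26) prove (27). ∎

## F Proof of Theorem 5

Below, the constants in $O(\sqrt\alpha)$ depend on the instance and on $B$, but not on time.

*Part 1.* Each update map is monotone, entrywise convex and nonexpansive on $\mathbb R^{\mathcal X}$. Compositions inherit these properties. Let $\Phi$ be such a composition, let $Q,Q'\in\mathcal B$, and put $\delta=\|Q-Q'\|\le2B$. Then

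$$
\begin{aligned}
\Phi(Q')-\Phi(Q)&\le\Phi(Q+\delta\mathbf 1)-\Phi(Q)\\
&\le\frac\delta{2B}\big(\Phi(Q+2B\mathbf 1)-\Phi(Q)\big)\le\frac\delta{2B}\big(\Phi(3B\mathbf 1)-\Phi(-B\mathbf 1)\big).
\end{aligned}
$$

Exchanging $Q$ and $Q'$ shows that the Lipschitz constant of $\Phi$ on $\mathcal B$ is at most

$$
W(\Phi):=\frac{\|\Phi(3B\mathbf 1)-\Phi(-B\mathbf 1)\|}{2B}.
$$

For $T>0$, divide time into blocks of length $m=\lceil T/\alpha\rceil$, so that $T\le\alpha m\le T+1$. Let $W_j$ be the value of $W$ for block $j$. Since $\mathcal B$ is invariant,

$$
\Lambda_k\le\prod_{j<\lfloor k/m\rfloor}W_j.
$$

Apply Theorem 3 or 4 to the initial tables $3B\mathbf 1$ and $-B\mathbf 1$, with value bound $3B$, $E_0=4B$ and $\eta=\Delta_{\min}$. Write $N$ for the resulting $N_\eta$. By (3),

$$
\mathbb EW_0\le4e\big(1+\lambda_*(T+1)\big)^{N-1}e^{-\lambda_*T}+O(\sqrt\alpha).
$$

Given the earlier blocks, the conditional mean of $W_j$ is at most $\mathbb EW_0/d_{\min}$. In the i.i.d. model this follows from independence. In the Markovian model, the conditional mean is a nonnegative function of $s_{jm}$ whose average under $p$ is $\mathbb EW_0$, and $p(s)\ge d_{\min}$.

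Since $\lambda<\lambda_*$, we can choose first $T$ and then $\alpha_0$ so that, for all $\alpha\le\alpha_0$,

$$
\mathbb EW_0/d_{\min}\le e^{-\lambda(T+1)}\le e^{-\lambda\alpha m}.
$$

Successive conditioning gives $\mathbb E\Lambda_k\le e^{\lambda(T+1)}e^{-\lambda\alpha k}$. Finally,

$$
\|Q_k-Q^*\|\le\Lambda_k\|Q_0-Q^*\|+\|\Phi_k(Q^*)-Q^*\|.
$$

The mean recursion started at $Q^*$ is constant. By (5) or (8), the last term therefore has expectation $O(\sqrt\alpha)$. This proves (10).

*Part 2.* Put $E_0=B-\|Q^*\|>0$ and $Q_0=Q^*+E_0\mathbf 1\in\mathcal B$. Fix $T>0$, and let $k=\lfloor T/\alpha\rfloor$. Part 2 of Theorem 2, together with (5) or (8), gives

$$
\liminf_{\alpha\downarrow0}\mathbb E\|Q_k-Q^*\|\ge E_0e^{-\lambda_*T}.
$$

If the second bound in (10) held with any floor tending to zero, we would have $e^{-\lambda_*T}\le Ce^{-\lambda T}$ for every $T$. This is false for $\lambda>\lambda_*$. The first bound in (10) implies the second, as shown above, so it fails as well. ∎
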